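\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\maT{\mathcal{T}}
\newcommand\maS{\mathcal{S}}
\newcommand\maA{\mathcal{A}}
\newcommand\maE{\mathbb{E}}
\newcommand\con{\textnormal{\textsc{con}}}
\newcommand\lin{\textnormal{\textsc{lin}}}
\newcommand\pcon{\textnormal{\textsc{pcon}}}
\newcommand\plin{\textnormal{\textsc{plin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Consistency of RaFFLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RaFFLE is a random forest of linear model trees. Its main theorem states that it is consistent for additive regression functions of bounded variation when $qK/p\to\infty$ and $2^Kp\log(np)/n\to0$. Here $K$ is the depth, and each node draws $q$ of the $p$ predictors. We give a short proof under the same conditions. The training error is bounded using only Pythagoras' theorem, the Cauchy--Schwarz inequality and the divergence of the harmonic series. The classical Vapnik--Chervonenkis inequality then bounds the risk. The proof makes no distinction between types of nodes, and it covers the bootstrap with replacement. It also avoids an unjustified bound on the total variation of the fitted tree that enters the original argument. We truncate the output of each tree, and show by a four-point example that the theorem is false if the truncated values are instead fed back into the residuals.
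\end{abstract}

\noindent{\it Keywords:} Consistency; Greedy Approximation; Linear Model Trees; Random Forests.

\section{Introduction}

A random forest \citep{breiman} averages regression trees that are grown on resampled data, with a random subset of the predictors offered at each node. The RaFFLE method of \citet{raffle} uses the PILOT trees of \citet{pilot} for this purpose. Each node of such a tree fits a univariate, possibly piecewise linear, model to the current residuals, and the model is selected by a Bayesian Information Criterion (BIC). The main theoretical result on RaFFLE is its consistency on additive data \citep[Theorem~2]{raffle}.

For forests of piecewise constant trees, consistency in additive models was shown by \citet{scornet} and, in growing dimension, by \citet{kt}. The latter bound the gain of a split from below by the squared excess training error of the node, and solve the resulting recursion. \citet{cck} relate this method to the orthogonal greedy algorithm. More recently, \citet{bladt} gave elementary consistency proofs for honest forests, and \citet{bettinger} studied bootstrapped forests with shape-regular leaves. PILOT trees are not honest, and the shape of their leaves is not controlled.

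The only proof we know for RaFFLE is the original one, which follows \citet{kt}. It imports from \citet{pilot} a lower bound on the gain of a piecewise constant fit, a comparison between the gains of different models, and a quadratic recursion for the training error. Nodes in which the BIC prefers a constant fit are treated separately. The passage to the risk relies on three covering and deviation results from \citet{gyorfi}.

In this paper we give a direct proof that needs none of these ingredients. We regard the tree as a sequence of least squares steps, whose squared lengths have a bounded sum. After $k$ steps the fit has size of order at most $\sqrt{k+p/q}$, in a suitable sense. If the excess training error is still large, the next step must therefore have a squared length of order at least $1/(k+p/q)$. This cannot go on for long, because the harmonic series diverges.

The harmonic series argument is due to \citet{jones}, who used it for projection pursuit. Bounding a greedy fit by the sum of its step lengths also underlies \citet{dt} and the analysis of $L^2$ boosting by \citet{buhlmann}, and boosting with random subsets of learners was studied by \citet{lu}. From \citet{kt} we keep the division into training error and generalization error, the expansion of the regression function into step functions, and the use of the inclusion probability $q/p$. Our contribution is to make the argument of Jones work in a tree with random predictors, at the scale $qK/p$, by means of the second moment bound in Lemma~\ref{lem:size}.

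Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the results and explains why it matters where the predictions are truncated. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Random PILOT trees}

Consider a training sample of $n$ cases $(X_i,Y_i)\in[0,1]^p\times\mathbb R$, in which repetitions are allowed. The tree starts from the partition $\maT_0=\{[0,1]^p\}$ and the fit $g_0=0$. At step $k=0,\dots,K-1$, each node $T\in\maT_k$ draws a set $\maS_T$ of $q$ predictors, uniformly and independently of all other draws. For each predictor in $\maS_T$, the following models are fitted by least squares to the residuals $r_k=Y-g_k$ of the $t$ cases in $T$:
\begin{itemize}
\itemsep0pt
\item a constant (\con) and an affine function (\lin), which do not split $T$;
\item for each split point, a function that is constant (\pcon) or affine (\plin) on either side.
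\end{itemize}
The node selects the candidate with the lowest value of
\begin{equation}\label{eq:bic}
\mathrm{BIC}_\alpha=t\log(\mathrm{RSS}/t)+\nu_\alpha\log t,
\qquad\text{or equivalently of}\qquad t^{\nu_\alpha/t}\,\mathrm{RSS}.
\end{equation}
Here RSS is the residual sum of squares, and $\nu_\alpha=1+\alpha(\nu-1)$ with $0\leqslant\alpha\leqslant1$ and $\nu=1,2,5,7$ for the four models. The selected fits together form a function $h_k$. We put $g_{k+1}=g_k+h_k$ and carry out the selected splits to obtain $\maT_{k+1}$.

As in Section~3 and Remark~1 of \citet{raffle}, every step counts toward the depth, and a node that was not split draws new predictors at the next step, also after a \con{} fit.

On each leaf, $g_K$ is the affine function obtained by adding the fits along the path from the root. The prediction $\hat f$ of the tree is $g_K$ truncated to the range $[\min_iY_i,\max_iY_i]$. Truncation at every step is discussed in Section~\ref{sec:trunc}.

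\subsection{The forest}

The RaFFLE prediction $\hat f(\mathcal R_{M,K})$ is the average of $M$ such trees. Each is trained on $N\leqslant n$ cases drawn at random from the data, with or without replacement. The size $N$ may be random, provided it is independent of the data and $\maE(1/N)=\mathcal O(1/n)$. This includes both the bootstrap in the RaFFLE algorithm and the subsampling scheme in its original proof.

\section{Theoretical results}\label{sec:theory}

The data are i.i.d.\ copies of $(X,Y)\sim P$ with $|Y|\leqslant B$, and $\|\cdot\|$ is the norm of $L^2(P)$. We assume that $f(x)=\maE[Y\mid X=x]$ has the form
\begin{equation}\label{eq:add}
f(x)=f_1(x^{(1)})+\dots+f_p(x^{(p)}),\qquad \|f\|_{TV}=\sum_j\|f_j\|_{TV}<\infty .
\end{equation}
Take a point at which $|f|\leqslant B$, and move constants between the components so that $f_2,\dots,f_p$ vanish there. Then the numbers $v_j:=\sup|f_j|+\|f_j\|_{TV}$ satisfy
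\[
\sum_jv_j\leqslant V:=B+2\|f\|_{TV}.
\]
We write $\theta=q/p$, and $C$ denotes absolute constants that may differ between occurrences.

For a training sample of size $n$ and a node $T$, let $\langle u,w\rangle_T=\frac1n\sum_{X_i\in T}u_iw_i$, with norm $\|\cdot\|_T$. At the root we write $\|\cdot\|_n$. Since we divide by $n$ rather than by $t$, we have $\sum_{T\in\maT_k}\|u\|_T^2=\|u\|_n^2$. Each step is an orthogonal projection, so Pythagoras' theorem gives
\begin{equation}\label{eq:energy}
\|r_k\|_n^2+\sum_{l<k}\|h_l\|_n^2=\|Y\|_n^2\leqslant B^2 .
\end{equation}

Label each selected fit by its predictor, where a \con{} fit gets the smallest element of $\maS_T$. Collecting the fits by label gives $g_k=\sum_jg_{k,j}$. On each $T\in\maT_k$, the component $g_{k,j}$ is an affine function of $x^{(j)}$. We measure the size of $f_j-g_{k,j}$ on $T$ by
\[
a_j(T):=v_j\|1\|_T+\|g_{k,j}\|_T .
\]
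This number is determined before $\maS_T$ is drawn. Throughout, a node is understood to come with its step $k$.

\subsection{Consistency}\label{sec:cons}

We first fix an arbitrary training sample with $|Y_i|\leqslant B$, and write $\maE_\Xi$ for the expectation over the sets $\maS_T$. The first lemma says that, whichever model is selected, the length of the step controls the correlation of the residuals with every drawn component.

\begin{lemma}\label{lem:step}
Let $T\in\maT_k$ contain $t$ cases, and put $D_T:=\big(\|h_k\|_T^2+\frac{6\log t}{t}\|r_k\|_T^2\big)^{1/2}$. Then
\[
\langle r_k,f_j-g_{k,j}\rangle_T\leqslant D_T\,a_j(T)\qquad\text{for all } j\in\maS_T .
\]
\end{lemma}

The second lemma bounds the total size of the drawn components.

\begin{lemma}\label{lem:size}
Put $Z_T:=\sum_{j\in\maS_T}a_j(T)$. Then for $0\leqslant k<K$,
\[
\maE_\Xi\sum_{T\in\maT_k}Z_T^2\leqslant 10\,V^2\,\theta\,(1+\theta k).
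\]
\end{lemma}

Combining the lemmas by the Cauchy--Schwarz inequality and summing over $k$ bounds the training error of one tree.

\begin{theorem}\label{thm:train}
If $2\leqslant 2^K\leqslant n$, then
\[
\maE_\Xi\|Y-\hat f\|_n^2\leqslant\|Y-f\|_n^2+\frac{CBV}{\sqrt{\log(1+\theta K/2)}}+\frac{4B^2}{n^{1/4}}\,.
\]
\end{theorem}

From this we obtain Theorem~2 of \citet{raffle}.

\begin{theorem}\label{thm:cons}
Let $X$ have any distribution on $[0,1]^{p_n}$, let $|Y|\leqslant B$ a.s., and let $f$ satisfy \eqref{eq:add}, with $B$ and $\|f\|_{TV}$ bounded in $n$. If $q_nK_n/p_n\to\infty$ and $2^{K_n}p_n\log(np_n)/n\to0$, then for any $\alpha\in[0,1]$ and any number of trees $M$,
\[
\lim_{n\to\infty}\maE\|f-\hat f(\mathcal R_{M,K_n})\|^2=0 .
\]
\end{theorem}

\begin{remark}\label{rem:options}
Theorem~\ref{thm:cons} remains true with the following options of the software: (a) \lin{} fits do not count toward the depth; (b) nodes and their children must contain a fixed minimal number of cases; (c) at prediction time, each predictor is clipped to its training range in the node.
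\end{remark}

The proofs are given in Appendix~A.

\subsection{Truncation during training}\label{sec:trunc}

\citet{raffle} describe the model in a leaf as the sum of the fits along its path, and truncate the predictions. The proof of their Lemma~1 asserts that the components of the fit on a node have total variation at most $2B$ altogether. This treats the fit as both affine and bounded. However, before truncation it need not be bounded by $B$, and after truncation it need not be additive. In our proof, Lemma~\ref{lem:size} takes the place of that assertion.

In the PILOT algorithm of \citet{pilot} the truncation is applied at every step, before the new residuals are computed. For RaFFLE this reading gives the update
\begin{equation}\label{eq:feedback}
g_{k+1}=\text{the truncation of $g_k+h_k$ to }[\min_iY_i,\max_iY_i].
\end{equation}
As long as this truncation is inactive, it yields the tree of Section~\ref{sec:method}. When it is active, it can create an interaction that later steps never remove. The consistency theorem therefore cannot be proved for this reading.

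\begin{proposition}\label{prop:counter}
Let $p=q=2$ and $0<\alpha\leqslant1$, and grow the trees with \eqref{eq:feedback}. There is a fixed distribution, with bounded $Y$ and affine $f$, such that for all $M$ and all depths $K_n\geqslant2$,
\[
\liminf_{n\to\infty}\maE\|f-\hat f(\mathcal R_{M,K_n})\|^2\geqslant\frac{3}{1024}\,.
\]
\end{proposition}

The proof is in Appendix~B and is not needed for Theorem~\ref{thm:cons}. We note that \citet{pilot} also withhold linear fits from predictors with fewer than five distinct values. That rule does not appear in \citet{raffle}, and it is not part of the algorithm in either Theorem~\ref{thm:cons} or Proposition~\ref{prop:counter}.

\section{Conclusions}\label{sec:concl}

The consistency of RaFFLE follows from the energy identity \eqref{eq:energy}, one inequality for each node, and one second moment bound. The BIC enters only through the fact that it selects a nearly best candidate. The place of the truncation matters: the theorem holds when the output is truncated, and fails in general when the truncated values are fed back.

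Theorem~\ref{thm:cons} asserts no rate, and we have not optimized one. The bound in Theorem~\ref{thm:train} decreases more slowly than the intermediate bound of order $p/(qK)$ in \citet{raffle}, which rests on the assertion discussed in Section~\ref{sec:trunc}. Their separate result on the convergence rate for linear data is not treated here.

\vspace{5mm}
\noindent{\Large\bf Appendix}

\section*{A. Proofs for Section~\ref{sec:cons}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:step}]
Let $u$ be any candidate fit in $T$. By \eqref{eq:bic}, $1\leqslant\nu_\alpha\leqslant7$ and $e^{-z}\geqslant1-z$,
\[
\|r_k-u\|_T^2\geqslant t^{-6/t}\|r_k-h_k\|_T^2\geqslant\|r_k-h_k\|_T^2-\frac{6\log t}{t}\|r_k\|_T^2 .
\]
Both $u$ and $h_k$ are orthogonal projections of $r_k$, so this says that $\|u\|_T\leqslant D_T$. Hence every $\phi$ in the linear space of that candidate satisfies
\begin{equation}\label{eq:corr}
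|\langle r_k,\phi\rangle_T|=|\langle u,\phi\rangle_T|\leqslant D_T\|\phi\|_T .
\end{equation}
Let $j\in\maS_T$, and let $z_1<\dots<z_s$ be the observed values of $x^{(j)}$ in $T$. On the cases in $T$,
\[
f_j=f_j(z_1)+\sum_{i<s}\big(f_j(z_{i+1})-f_j(z_i)\big)\mathbf 1\{x^{(j)}>z_i\},
\]
and the absolute values of the coefficients add up to at most $v_j$. Now apply \eqref{eq:corr} to the constant $1$ (\con), to the indicators (\pcon) and to $g_{k,j}$ (\lin).
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:size}]
We claim that
\begin{equation}\label{eq:two}
\sum_{T\in\maT_k}\Big(\sum_j\|g_{k,j}\|_T\Big)^2\leqslant kB^2
\qquad\text{and}\qquad
\maE_\Xi\sum_j\|g_{k,j}\|_n^2\leqslant e(1+\theta k)B^2 .
\end{equation}
Both are trivial for $k=0$, so let $k\geqslant1$. Each $h_l$ with $l<k$ carries a single label on $T$. Therefore $(\sum_j\|g_{k,j}\|_T)^2\leqslant(\sum_{l<k}\|h_l\|_T)^2\leqslant k\sum_{l<k}\|h_l\|_T^2$, and \eqref{eq:energy} gives the first claim.

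For the second, fix a case $X_i$ and a predictor $j$. Put $G_l=g_{l,j}(X_i)$ and $\xi_l=G_{l+1}-G_l$. Let $I_l$ indicate that $j$ is drawn at step $l$ in the node containing $X_i$. Then $\xi_l=I_l\xi_l$, so $2G_l\xi_l\leqslant I_lG_l^2/(\theta k)+\theta k\,\xi_l^2$. Since $I_l$ has mean $\theta$ and is independent of $G_l$,
\[
\maE_\Xi G_{l+1}^2\leqslant(1+1/k)\,\maE_\Xi G_l^2+(1+\theta k)\,\maE_\Xi\xi_l^2 .
\]
Thus $\maE_\Xi G_k^2\leqslant e(1+\theta k)\sum_{l<k}\maE_\Xi\xi_l^2$. The sum of $\xi_l^2$ over $j$ is $h_l(X_i)^2$, so averaging over $i$ and using \eqref{eq:energy} gives the second claim.

A given predictor lies in $\maS_T$ with probability $\theta$, and a given pair with probability at most $\theta^2$. Together with \eqref{eq:two} and $\sum_T\|1\|_T^2=1$, this yields
\begin{align*}
\maE_\Xi\sum_TZ_T^2&\leqslant\maE_\Xi\sum_T\Big[\theta\sum_ja_j(T)^2+\theta^2\Big(\sum_ja_j(T)\Big)^2\Big]\\
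&\leqslant2\theta\big(V^2+e(1+\theta k)B^2\big)+2\theta^2(V^2+kB^2)\leqslant10V^2\theta(1+\theta k).\qedhere
\end{align*}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:train}]
Put $R=\maE_\Xi\|Y-\hat f\|_n^2-\|Y-f\|_n^2-4B^2n^{-1/4}$, which we may assume to be positive. Fix $k<K/2$, and let $\sum'$ denote the sum over the nodes of $\maT_k$ with at least $n^{1/4}$ cases. The other nodes contain at most $2^kn^{1/4}\leqslant n^{3/4}$ cases in total, so they contribute at most $4B^2n^{-1/4}$ to $\|Y-\hat f\|_n^2$.

On any $T\in\maT_k$, neither the later steps nor the truncation increase the squared error. Hence
\[
\|Y-\hat f\|_T^2-\|Y-f\|_T^2\leqslant\|r_k\|_T^2-\|r_k-(f-g_k)\|_T^2\leqslant2\sum_{j=1}^p\langle r_k,f_j-g_{k,j}\rangle_T .
\]
The terms of the last sum are determined before $\maS_T$ is drawn, and each $j$ is drawn with probability $\theta$. With $d_k^2:=\maE_\Xi\sum'D_T^2$, the two lemmas and the Cauchy--Schwarz inequality give
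\[
R\leqslant\frac2\theta\,\maE_\Xi{\sum}'\sum_{j\in\maS_T}\langle r_k,f_j-g_{k,j}\rangle_T
\leqslant\frac2\theta\,\maE_\Xi{\sum}'D_TZ_T
\leqslant\Big(40V^2d_k^2\,\frac{1+\theta k}{\theta}\Big)^{1/2}.
\]
By \eqref{eq:energy} and $K\leqslant\log_2n$, we have $\sum_{k<K/2}d_k^2\leqslant B^2+6KB^2n^{-1/4}\log n\leqslant CB^2$. Therefore
\[
R^2\log(1+\theta K/2)\leqslant R^2\sum_{0\leqslant k<K/2}\frac{\theta}{1+\theta k}\leqslant40V^2\sum_{0\leqslant k<K/2}d_k^2\leqslant CB^2V^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cons}]
We use two classical facts \citep[Chapters~3 and~4]{dl}. Let $S(m)$ be the largest number of subsets that a class of sets $\maA$ cuts out of $m$ points. By the Vapnik--Chervonenkis inequality, the empirical measure $Q_m$ of $m$ independent draws from any distribution $Q$ satisfies
\begin{equation}\label{eq:vc}
\maE\sup_{A\in\maA}|Q_m(A)-Q(A)|\leqslant C\sqrt{\log(2S(m))/m}\,.
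\end{equation}
By Sauer's lemma, $S(m)\leqslant(m+1)^{2p}$ for boxes in $\mathbb R^p$, and $S(m)\leqslant(m+1)^{p+2}$ for half-spaces in $\mathbb R^{p+1}$.

By convexity it suffices to bound the risk of one tree $\hat f$. We condition on $N$ and write $P^*$ for the empirical measure of its training sample. On each leaf, $\hat f$ is the median of an affine function $\ell$ and the two truncation levels $b,b'$. So the set $A_s=\{(x,y):(y-\hat f(x))^2\leqslant s\}$ belongs to the class $\maA$ of all unions of at most $2^K$ sets of the form
\[
\big\{(x,y):\ x\in T,\ \ y-c\leqslant\operatorname{med}(b,b',\ell(x))\leqslant y+c\big\},
\]
with $T$ a box. Each such set is a fixed Boolean combination of one box and six half-spaces. Hence $S(m)\leqslant(m+1)^{2^K(8p+12)}$ for $\maA$.

If the sample is drawn without replacement, it is i.i.d.\ from $P$ and we apply \eqref{eq:vc} with $Q=P$. Otherwise we apply \eqref{eq:vc} twice: to the data with $Q=P$, and, given the data, to the resample with $Q=P_n$. In both cases
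\[
\maE\int(y-\hat f(x))^2\,d(P-P^*)=\maE\int_0^{4B^2}\big(P^*(A_s)-P(A_s)\big)\,ds\leqslant CB^2\sqrt{\frac{2^Kp\log n}{N}}\,.
\]
Moreover, $\|f-\hat f\|^2=\int[(y-\hat f(x))^2-(y-f(x))^2]\,dP$ and $\maE\int(y-f(x))^2\,d(P-P^*)=0$. Applying Theorem~\ref{thm:train} to the training sample now gives
\[
\maE\big[\|f-\hat f\|^2\,\big|\,N\big]\leqslant\frac{CBV}{\sqrt{\log(1+\theta K/2)}}+\frac{4B^2}{N^{1/4}}+CB^2\sqrt{\frac{2^Kp\log n}{N}}
\]
if $N\geqslant2^K$. The bound also holds if $N<2^K$, because the left side is at most $4B^2$. Finally we average over $N$, using Jensen's inequality and $\maE(1/N)=\mathcal O(1/n)$. All three terms tend to zero.
\end{proof}

\begin{proof}[\bf Proof of Remark~\ref{rem:options}]
(a) The first $K$ steps are unchanged, further steps only lower the squared error in each node, and there are still at most $2^K$ leaves.

(b) Lemma~\ref{lem:step} is only used when $t\geqslant n^{1/4}$, so we may assume that $6\log t$ exceeds the minimal size $n_0$. The indicator $\phi$ of a forbidden split differs from $0$ or from $1$ on fewer than $n_0$ cases. Hence $|\langle r_k,\phi\rangle_T|\leqslant(D_T+\|r_k\|_T\sqrt{n_0/t})\|1\|_T\leqslant2D_T\|1\|_T$, and the lemma holds with an extra factor $2$.

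(c) The prediction is unchanged on the smallest box around the training cases of each leaf. Restricting $A_s$ to these boxes gives a set in $\maA$ with the same $P^*$-measure and no larger $P$-measure, which is all that the proof requires.
\end{proof}

\section*{B. Proof for Section~\ref{sec:trunc}}

\begin{proof}[\bf Proof of Proposition~\ref{prop:counter}]
After an affine change of coordinates we may take $X\in\{-1,1\}^2$. Give probability $3/8$ to each of $(1,1)$ and $(-1,-1)$, and $1/8$ to each of the other two points. Let $f(x)=2x^{(1)}+x^{(2)}$. Put $Y=f(X)$, except at $(-1,-1)$, where $Y=-3\pm1$ with equal probabilities. The contrast
\[
J(g)=g(1,1)-g(1,-1)-g(-1,1)+g(-1,-1)
\]
vanishes on affine functions.

In the training sample of a tree, the frequencies of the five values of $(X,Y)$ converge in probability to their true values. Below, $o(1)$ denotes a quantity that tends to zero with the errors in these frequencies and with $1/N$, uniformly in $k$. Once all five values occur, the truncation interval is $[-4,3]$ and every RSS is positive. On a binary predictor, \pcon{} and \plin{} have the same RSS as \lin{} but a larger penalty. So the root is never split, and every $h_k$ is affine.

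At step $0$ the fits on $x^{(1)}$ and $x^{(2)}$ reduce the mean squared error by $25/4+o(1)$ and $4+o(1)$, whereas \con{} reduces it by $o(1)$. The factors $t^{\nu_\alpha/t}$ in \eqref{eq:bic} tend to $1$, so $g_1=\frac52x^{(1)}+o(1)$. At step $1$ the reduction is $9/16+o(1)$ for $x^{(2)}$ and $o(1)$ otherwise, which gives
\[
g_1+h_1=\tfrac52x^{(1)}+\tfrac34x^{(2)}+o(1).
\]
Only the value $13/4+o(1)$ at $(1,1)$ is truncated, so $J(g_2)=-1/4+o(1)$.

Let $\bar Y=f+o(1)$ be the mean training response at each of the four points. Neither fitting nor truncating increases the training error, so for all $k\geqslant1$,
\[
\|g_k+h_k-\bar Y\|_N^2\leqslant\|g_1+h_1-\bar Y\|_N^2=3/16+o(1).
\]
Thus $|g_k+h_k-f|$ is at most $\sqrt{1/2}+o(1)$ at the two points where $f=\pm3$, and at most $\sqrt{3/2}+o(1)$ at the two points where $f=\pm1$. The truncation can therefore act only at $(1,1)$, and only downward. It follows that $J(g_K)\leqslant J(g_2)=-1/4+o(1)$ for all $K\geqslant2$.

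Since $J$ is linear and the predictions are bounded, $\limsup_n\maE J(\hat f(\mathcal R_{M,K_n}))\leqslant-1/4$. By the Cauchy--Schwarz inequality, $J(g)^2=J(g-f)^2\leqslant\frac{64}{3}\|g-f\|^2$ for every $g$. The lower limit of the risk is therefore at least $\frac{3}{64}\cdot\frac1{16}=\frac{3}{1024}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bettinger and Portier(2026)]{bettinger}
Bettinger, J. and F.~Portier (2026).
A new look at forests: the double bootstrap random forest.
arXiv:2612.09941.

\bibitem[Bladt and Lemvig(2026)]{bladt}
Bladt, M. and R.~F. Lemvig (2026).
Consistency of honest decision trees and random forests.
arXiv:2601.14991.

\bibitem[Breiman(2001)]{breiman}
Breiman, L. (2001).
Random forests.
{\em Machine Learning\/} {\em 45}, 5--32.

\bibitem[B\"uhlmann(2006)]{buhlmann}
B\"uhlmann, P. (2006).
Boosting for high-dimensional linear models.
{\em The Annals of Statistics\/} {\em 34}, 559--583.

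\bibitem[Cattaneo et~al.(2024)]{cck}
Cattaneo, M.~D., R.~Chandak, and J.~M. Klusowski (2024).
Convergence rates of oblique regression trees for flexible function libraries.
{\em The Annals of Statistics\/} {\em 52}, 466--490.

\bibitem[DeVore and Temlyakov(1996)]{dt}
DeVore, R.~A. and V.~N. Temlyakov (1996).
Some remarks on greedy algorithms.
{\em Advances in Computational Mathematics\/} {\em 5}, 173--187.

\bibitem[Devroye and Lugosi(2001)]{dl}
Devroye, L. and G.~Lugosi (2001).
{\em Combinatorial Methods in Density Estimation}.
New York: Springer.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
Gy\"orfi, L., M.~Kohler, A.~Krzy\.zak, and H.~Walk (2002).
{\em A Distribution-Free Theory of Nonparametric Regression}.
New York: Springer.

\bibitem[Jones(1987)]{jones}
Jones, L.~K. (1987).
On a conjecture of Huber concerning the convergence of projection pursuit regression.
{\em The Annals of Statistics\/} {\em 15}, 880--882.

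\bibitem[Klusowski and Tian(2024)]{kt}
Klusowski, J.~M. and P.~M. Tian (2024).
Large scale prediction with decision trees.
{\em Journal of the American Statistical Association\/} {\em 119}, 525--537.

\bibitem[Lu and Mazumder(2020)]{lu}
Lu, H. and R.~Mazumder (2020).
Randomized gradient boosting machine.
{\em SIAM Journal on Optimization\/} {\em 30}, 2780--2808.

\bibitem[Raymaekers et~al.(2025)]{raffle}
Raymaekers, J., P.~J. Rousseeuw, T.~Servotte, T.~Verdonck, and R.~Yao (2025).
A powerful random forest featuring linear extensions (RaFFLE).
arXiv:2502.10185.

\bibitem[Raymaekers et~al.(2024)]{pilot}
Raymaekers, J., P.~J. Rousseeuw, T.~Verdonck, and R.~Yao (2024).
Fast linear model trees by PILOT.
{\em Machine Learning\/} {\em 113}, 6561--6610.

\bibitem[Scornet et~al.(2015)]{scornet}
Scornet, E., G.~Biau, and J.-P. Vert (2015).
Consistency of random forests.
{\em The Annals of Statistics\/} {\em 43}, 1716--1741.

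\end{thebibliography}

\end{document}
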